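# The Price of Not Knowing Job Sizes in Speculative Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timeout cannot tell a large job from a job that has been slowed down. We determine how much capacity this costs in the $S\&X$ model, where $X$ is the size of a job and $S$ is a slowdown drawn independently for each of its copies. We assume that both distributions are known and have finite means, and that any number of copies can be launched and canceled at no cost. For every size distribution, we prove that the supremum, over slowdown distributions, of the factor by which observing sizes increases capacity is

$$\Pi(X)=\frac1{2\,\mathbb E[X]}\int_0^\infty\Big(\min_{x\ge0}\Big\{x+\frac{\mathbb P(X>x)}{\theta}\Big\}\Big)^2\,d\theta .$$

This equals $2$ for sizes uniform on $[0,a]$, $3$ for exponential sizes, and $(\gamma+1)^{1+1/\gamma}/\gamma$ for Pareto sizes of index $\gamma$. The lower bound holds for all size-blind policies, including adaptive replication. The upper bound is achieved by multi-level speculation on processor-sharing servers, with explicit timeouts. These are constant for uniform sizes, arithmetic for exponential sizes and geometric for Pareto sizes. For Pareto sizes and Pareto slowdowns, we also determine exactly when timeouts can reduce the load.

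## 1 Introduction

A job may run for a long time because it is large, or because something went wrong on its server. In the second case it is a *straggler*, and killing and relaunching it can save work. In the first case a relaunch discards useful work. A scheme that observes only running times has to treat the two cases alike.

Anselmi and Walton [1] introduced a queueing model of this *speculation* mechanism and showed that a timeout can enlarge the stability region. They study it under the $S\&X$ model [4], which separates the two causes of delay, and they point out that a timeout rule needs to discriminate between them. This suggests the following question.

> *How much capacity is lost because the system cannot tell large jobs from stragglers, and can any other mechanism lose less than timeouts do?*

We answer it for every size distribution, in the worst case over slowdown distributions.

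### 1.1 Model, Results and Contributions

We consider parallel servers with Poisson arrivals. The $i$-th copy of a job needs $S_iX$ units of work, where the $S_i$ are i.i.d. and independent of $X$. Both distributions are known and have finite means, and launches and cancellations are free. We compare three classes of policies. *Size-aware* policies see $X$, and *blind* policies do not. Both may replicate, pause and kill copies adaptively. *Speculative* policies only kill and relaunch, according to a fixed finite list of timeouts, on randomly chosen processor-sharing servers.

- Theorem 1 shows that the worst-case ratio between size-aware and blind capacity is $\Pi(X)$. The worst-case ratio between size-aware and speculative capacity is the same number. Thus parallel copies, pausing and queue-length information do not improve the worst-case guarantee of timeouts.
- Theorem 2 constructs the timeouts. When the size density is decreasing, they follow its level sets: each failed attempt lowers the level by a fixed factor.
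- Theorem 3 shows that ignorance of sizes can remove the whole benefit of speculation. With Pareto slowdowns of index $\alpha$ and Pareto sizes of index $\gamma$, some list of timeouts reduces the load if and only if $\alpha(\alpha-\gamma)<1$.

### 1.2 Organization

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the main result, and Section 5 treats the design of timeouts. Section 6 lists open questions. Proofs follow the references.

## 2 Literature Review

The $S\&X$ model is due to Gardner et al. [4]. For one level of speculation, [1] gives a criterion for a timeout to reduce the load and, under monotonicity assumptions, the best timeout. Its comparison with cancel-on-complete replication under load is by simulation. Joshi and Kaushal [6] bound the throughput of adaptive replication with independent service times. Raaijmakers and Borst [11] compare degrees of replication under first-come first-served, with known and with unknown job types, under ageing assumptions on the slowdowns. These works do not quantify the capacity gained by observing sizes.

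For a single job of known size, our problem is that of restarting a Las Vegas algorithm. Luby, Sinclair and Zuckerman [10] proved that repeating one cutoff is optimal, and that a logarithmic factor is lost when the running-time distribution is entirely unknown. Our size-aware benchmark is their first result. Streeter, Golovin and Smith [12] approximate the best restart schedule for a mixture of distributions, so their benchmark is itself blind. The work closest in aim to ours is that of Kuśmierz and Toyoizumi [9]. They restart at a rate inversely proportional to time and obtain a mean completion time linear in an unknown scale. To our knowledge, the exact loss for a given distribution of the scale has not been determined before.

Two of our tools are borrowed. The variational problem in Proposition 2 is Koopman's allocation of search effort [8], with an added monotonicity constraint. Giving a sequence of thresholds a random offset is a standard device in online algorithms [3], and is used for kill-and-restart scheduling in [5]. Our contribution is to show that Koopman's problem describes the least favorable slowdowns, and that timeouts achieve its value for every slowdown distribution.

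## 3 Speculation with Unknown Sizes

### 3.1 Dynamics and Assumptions

There are $N$ servers with speeds $\mu_j>0$, where $\sum_j\mu_j=N$. The network starts empty, and jobs arrive as a Poisson process of rate $\lambda N$. Each job has a size distributed as $X$ and slowdowns $S_1,S_2,\dots$ distributed as $S$. All these variables are positive, have finite means, and are independent of each other and of the arrivals.

Copy $i$ completes when it has received $S_iX$ units of work. The job then leaves and its other copies disappear. As in [1], a new copy has a new slowdown even on a server that the job has already visited.

Let $Q(T)$ be the number of jobs present at time $T$. A policy is *stable* if $\mathbb E[Q(T)]/T\to0$. The *capacity* of a class of policies is the supremum of the $\lambda$ for which it contains a stable policy. The stable policies that we construct satisfy the stronger condition $\sup_T\mathbb E[Q(T)]<\infty$, so our results also hold under that definition.

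### 3.2 Policies

A policy decides when and where to launch copies and how each server divides its speed among them. It is defined for every observation history and launches finitely many copies in finite time.

A policy is *blind* if its decisions are measurable functions of the arrivals, the completions observed so far and an independent random seed. It is *size-aware* if it also sees the size of each job on arrival. No policy sees the slowdowns.

A *speculative* policy is given by a finite, possibly empty, list $\tau=(\tau_1,\dots,\tau_r)$. For $k\le r$, copy $k$ is killed if it has received $\tau_k$ units of work without completing, and copy $k+1$ is then launched. Copy $r+1$ has no timeout. Each copy goes independently to server $j$ with probability $\mu_j/N$, and servers use processor sharing. The mechanism studied in [1] has $r=1$.

The three capacities satisfy $\lambda_{\rm spec}\le\lambda_{\rm blind}\le\lambda_{\rm aware}$.

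### 3.3 Further Notation

Let $F(t)=\mathbb P(S\le t)$, $\bar F=1-F$, $A(t)=\mathbb E[S\wedge t]$ and $\bar G(x)=\mathbb P(X>x)$. With $\tau_{r+1}=\infty$, the expected work per job under the list $\tau$ is

$$w(\tau)=\sum_{k=1}^{r+1}\mathbb E\Big[X\,A(\tau_k/X)\prod_{j<k}\bar F(\tau_j/X)\Big].\tag{1}$$

Restarting a job of size one after every $t$ units of work costs $A(t)/F(t)$ on average. We set

$$\ell=\inf_{t>0}A(t)/F(t)$$

and consider only slowdown distributions with $\ell>0$, so that capacities are finite. Finally, $U$ denotes an exponential variable of mean one, independent of everything else.

## 4 Stability

### 4.1 Reduction to a Single Job

The following proposition relates the three capacities to the work spent on one job. Part (ii) is the queueing form of the result of [10].

**Proposition 1.**

*(i) For every list $\tau$, $\lambda_{\rm spec}\ge1/w(\tau)$.*

*(ii) $\lambda_{\rm aware}=1/(\ell\,\mathbb E[X])$.*

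*(iii) Let $\phi\ge0$ be measurable. Suppose that $\mathbb E\big[\prod_i\bar F(a_i/X)\big]\ge\phi(v)$ for every $v>0$ and every finite nonnegative vector $a$ with $\sum_ia_i\le v$. Then $\lambda_{\rm blind}\int_0^\infty\phi(v)\,dv\le1$.*

### 4.2 The Price of Not Knowing Sizes

For $\theta>0$, define

$$\Psi(\theta)=\min_{x\ge0}\{\theta x+\bar G(x)\},\qquad J(X)=\frac12\int_0^\infty\frac{\Psi(\theta)^2}{\theta^2}\,d\theta,\qquad \Pi(X)=\frac{J(X)}{\mathbb E[X]}.\tag{2}$$

Since $\bar G$ is lower semicontinuous, the minimizers form a nonempty compact set. Let $m(\theta)$ be the largest one.

The following is our main result.

**Theorem 1.** *For every size distribution with finite mean,*

$$\sup_S\frac{\lambda_{\rm aware}}{\lambda_{\rm blind}}=\sup_S\frac{\lambda_{\rm aware}}{\lambda_{\rm spec}}=\Pi(X),$$

*where the suprema are over slowdown distributions with finite mean and $\ell>0$. Both suprema are approached by distributions with two values.*

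**Corollary 1.** *The price takes the following values.*

| Size distribution | $\Pi(X)$ |
|---|---|
| Deterministic | $1$ |
| Uniform on $[0,a]$ | $2$ |
| Exponential | $3$ |
| Pareto, $\bar G(x)=x^{-\gamma}$ for $x\ge1$, with $\gamma>1$ | $(\gamma+1)^{1+1/\gamma}/\gamma$ |

*In general,*

$$\Pi(X)\le\min\Big\{4,\ 1+\frac{\sqrt{2\,\mathbb E[X^2]}}{\mathbb E[X]}\Big\},$$

*and $\Pi(X)\ge2$ whenever $X$ has a nonincreasing density on $(0,\infty)$.*

The first three rows are the size distributions used in the numerical examples of [1]. The exponential distribution has the largest price among those with coefficient of variation at most one. The uniform distribution has the smallest price among those with a nonincreasing density. The Pareto value tends to $4$ as $\gamma\downarrow1$.

## 5 Timeout Design

### 5.1 A Minimax Sequence of Timeouts

A *profile* is a nondecreasing function $y:\mathbb R\to[0,\infty)$ such that $\Lambda(u)=\int_{-\infty}^uy(s)\,ds$ is finite for all $u$. We think of $y(u)$ as the size at which attempts are aimed at stage $u$. For $x>0$, let $z(x)=\inf\{u:y(u)\ge x\}$, and note that $z(x)>-\infty$. Define

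$$c_y(x)=\mathbb E\big[\Lambda(z(x)+U)\big]=\Lambda(z(x))+\int_0^\infty e^{-s}\,y(z(x)+s)\,ds,\tag{3}$$

with $c_y(x)=\infty$ if $z(x)=\infty$. This is the cost of an idealized scheme that spends work at rate $y(u)$ and succeeds at rate one once its aim is large enough. Since $y(u)\ge x$ for $u>z(x)$, we have $c_y(x)\ge x$.

The matching lower bound involves

$$b(v)=\inf\Big\{\mathbb E\big[e^{-n(X)}\big]:\ n\ge0\text{ nonincreasing on }(0,\infty),\ \int_0^\infty n(x)\,dx\le v\Big\}.$$

**Proposition 2.** *We have*

$$\int_0^\infty b(v)\,dv=\min_y\mathbb E[c_y(X)]=J(X).$$

*The minimum is finite and is attained by $y^*(u)=m(e^{-u})$.*

We now turn a profile into timeouts. Fix a cutoff $t$ with $q=\bar F(t)\in(0,1)$, and let $h=\ln(1/q)$. For an offset $\xi\in[0,1]$, set

$$\tau_k=t\,y\big((k+\xi)h\big),\qquad k\in\mathbb Z.\tag{4}$$

Let $\tau^{n,\xi}$ be the list $(\tau_{-n},\dots,\tau_n)$ with its zero entries deleted.

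**Theorem 2.** *For every such cutoff and every profile with $\mathbb E[c_y(X)]<\infty$,*

$$\limsup_{n\to\infty}\int_0^1w(\tau^{n,\xi})\,d\xi\ \le\ \frac{A(t)}{F(t)}\,\mathbb E[X]+\frac th\Big(\mathbb E[c_y(X)]-\mathbb E[X]\Big).\tag{5}$$

*In particular, the right-hand side is an upper bound on $\inf_\tau w(\tau)$.*

The first term in (5) is the cost of the cutoff $t$ when sizes are known. The second bounds the additional cost of not knowing them. The proof of Theorem 1 shows that, if timeouts are needed at all, one cutoff makes both $A(t)/F(t)$ and $t/h$ at most $\ell+\varepsilon$.

If $X$ has a nonincreasing density $g$, then (4) with $y=y^*$ reads

$$\tau_k=t\,\sup\{x>0:g(x)\ge q^{k+\xi}\},$$

where $\sup\emptyset=0$. The slowdown distribution enters only through $t$ and $q$, while the size distribution fixes the shape of the sequence. The nonzero timeouts are constant for uniform sizes and form an arithmetic progression for exponential sizes. For Pareto sizes, (4) gives a geometric progression with ratio $q^{-1/(\gamma+1)}$.

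**Remark 1.** Under the least favorable distributions in Theorem 1, most copies straggle. When stragglers are rare, the factor $1/h$ in (5) gives a better guarantee. For example, [1] considers $S=10$ with probability $0.99$ and $S=1000$ otherwise. Taking $t=10$ gives $\lambda_{\rm aware}/\lambda_{\rm spec}\le1+0.22\,(\Pi(X)-1)$.

### 5.2 Speculation vs Standard Load Balancing

Without timeouts, the work per job is $\mathbb E[S]\,\mathbb E[X]$. When sizes are deterministic, a timeout improves on this for every Pareto slowdown with finite mean [1]. With unknown sizes this can fail, however many levels of speculation are used.

**Theorem 3.** *Let $\bar F(s)=s^{-\alpha}$ and $\bar G(x)=x^{-\gamma}$ on $[1,\infty)$, with $\alpha,\gamma>1$. There is a list with $w(\tau)<\mathbb E[S]\,\mathbb E[X]$ if and only if*

$$\alpha(\alpha-\gamma)<1.$$

*In that case a single, sufficiently large timeout is enough.*

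Thus timeouts help for all $\gamma>1$ exactly when $\alpha\le(1+\sqrt5)/2$.

### 5.3 Speculation vs Replication

Cancel-on-complete, cancel-on-start, redundant-to-idle-queue and delayed replication all belong to the size-aware class, under any discipline that does not see slowdowns. By Theorem 1, none of them has more than $\Pi(X)$ times the capacity of multi-level speculation. This comparison does not require their stability regions to be known.

Theorem 1 is a worst-case statement, and timeouts need not minimize work for a given slowdown distribution. In the setting of Theorem 3, run two copies at speeds in the ratio $1:\varepsilon$, with $\varepsilon\le1$. The work per job is

$$(1+\varepsilon)\,\mathbb E[X]\int_0^\infty\bar F(s)\bar F(\varepsilon s)\,ds=(1+\varepsilon)\Big(1-\frac{\varepsilon^{\alpha-1}}{2\alpha-1}\Big)\mathbb E[S]\,\mathbb E[X].$$

For $\alpha<2$ and small $\varepsilon$, this is less than $\mathbb E[S]\,\mathbb E[X]$. With $\alpha=1.7$ and $\gamma=1.1$, replication therefore reduces the load while no list of timeouts does.

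## 6 Conclusions

In the $S\&X$ model with free relaunches, the worst-case capacity lost by not observing sizes is an explicit functional of the size distribution. Multi-level speculation achieves it, and no blind policy has a better worst-case guarantee. Several questions remain open.

- What is the largest possible value of $\lambda_{\rm blind}/\lambda_{\rm spec}$? Theorem 1 bounds it by $\Pi(X)$, but we do not know whether this is sharp.
- What is the price when launches have a cost, or when the number of copies is bounded in advance?
- What happens when a slowdown persists on a server, so that successive copies are correlated?

## References

[1] J. Anselmi and N. Walton. Stability and optimization of speculative queueing networks. arXiv:2104.10426, 2021.

[2] A. D. Barbour. Networks of queues and the method of stages. *Adv. Appl. Probab.*, 8, 1976.

[3] M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News*, 37(4), 2006.

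[4] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf and B. Van Houdt. A better model for job redundancy: decoupling server slowdown and job size. *IEEE/ACM Trans. Netw.*, 25(6), 2017.

[5] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt and P. Warode. Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. arXiv:2211.02044, 2022.

[6] G. Joshi and D. Kaushal. Synergy via redundancy: adaptive replication strategies and fundamental limits. *IEEE/ACM Trans. Netw.*, 29(2), 2021.

[7] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[8] B. O. Koopman. The theory of search III: the optimum distribution of searching effort. *Oper. Res.*, 5, 1957.

[9] Ł. Kuśmierz and T. Toyoizumi. Robust random search with scale-free stochastic resetting. arXiv:1812.11577.

[10] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 47, 1993.

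[11] Y. Raaijmakers and S. Borst. Achievable stability in redundancy systems. arXiv:2008.03478, 2020.

[12] M. Streeter, D. Golovin and S. F. Smith. Restart schedules for ensembles of problem instances. *Proc. AAAI*, 1204–1210, 2007.

## Proof of Proposition 1

**(i)** We use the following product-form theorem; see [7, Section 3.3], and [2] for general distributions. Consider an open network of processor-sharing queues with Poisson arrivals and finitely many job types. Each type has a fixed finite route, with independent service requirements of finite mean along it. If every load is below one, there is a stationary distribution $\pi$ under which the queue lengths are independent and geometric.

Take the type of a job to be the sequence of servers that it visits. Given the type, all visits but the last have deterministic requirements, so the theorem applies. Each server has load $\lambda w(\tau)$. If this is below one, then the network started empty satisfies $\mathbb E[Q(T)]\le\mathbb E_\pi[Q]/\pi(Q=0)$ for all $T$.

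**(ii)** Fix $t$ with $F(t)>0$, an integer $r$, and $K,\delta>0$. Give no timeout to jobs with $X>K$. For the other jobs, round $X$ up to a multiple $\hat X$ of $\delta$ and use $r$ timeouts equal to $t\hat X$. Each timed copy costs at most $\hat XA(t)$ on average and fails with probability at most $\bar F(t)$. The work per job is therefore at most

$$(\mathbb E[X]+\delta)\frac{A(t)}{F(t)}+\mathbb E[S]\Big(\bar F(t)^r\,\mathbb E[X]+\mathbb E[X;X>K]\Big).$$

Only finitely many lists are used, so the argument of (i) applies. Letting $r,K\to\infty$ and $\delta\to0$, and optimizing over $t$, gives $\lambda_{\rm aware}\ge1/(\ell\,\mathbb E[X])$.

Conversely, fix a size-aware policy, a horizon $T$, and copy $i$ of some job. Condition on all randomness except the slowdown of this copy. Let $cX$ be the work that the copy would receive by time $T$ if it never completed; this is determined by the conditioning. The copy actually receives $X(S_i\wedge c)$, and it completes by time $T$ only if $S_i\le c$. Since $A(c)\ge\ell F(c)$, its conditional expected work is at least $\ell X$ times its conditional probability of completing.

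Summing over copies and jobs, $NT$ is at least $\ell$ times the expected total size of the departed jobs. Hence, for every $K$,

$$NT\ge\ell\big(\lambda NT\,\mathbb E[X\wedge K]-K\,\mathbb E[Q(T)]\big).$$

For a stable policy, divide by $T$ and let $T\to\infty$, then $K\to\infty$. This gives $\lambda\ell\,\mathbb E[X]\le1$.

**(iii)** Fix a blind policy and a job that arrives before $T$. Condition on all randomness except the size and slowdowns of this job. Let $v_0$ be the work that it would receive by time $T$ if it never completed. For $v\le v_0$, let $a(v)$ be the division of the first $v$ units among its copies. Both are determined by the conditioning.

Let $W$ be the work that the job actually receives by time $T$. No copy has completed at allocation $a$ with probability $\mathbb E[\prod_i\bar F(a_i/X)]$. Thus $\mathbb P(W\ge v)\ge\phi(v)$ for $v\le v_0$, and the job is present at time $T$ with probability at least $\phi(v)$ for every $v>v_0$. It follows that

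$$\mathbb E[W]+K\,\mathbb P(\text{the job is present at }T)\ge\int_0^K\phi(v)\,dv .$$

Summing over jobs gives $NT+K\,\mathbb E[Q(T)]\ge\lambda NT\int_0^K\phi$. We conclude as in (ii). ∎

## Proof of Theorem 1

We use Proposition 2 and Theorem 2, whose proofs below do not depend on this one. We first choose the cutoff.

**Lemma 1.** *Let $L>\ell$. Either $\mathbb E[S]\le L$, or there is $t$ with $0<\bar F(t)<1$ such that*

$$\frac{A(t)}{F(t)}\le L\qquad\text{and}\qquad\frac{t}{\ln(1/\bar F(t))}\le L.$$

*Proof.* Take $L'\in(\ell,L)$. The set $\mathcal T=\{t>0:A(t)\le L'F(t)\}$ is nonempty, and $F>0$ on it. Let $t_0=\inf\mathcal T$.

Suppose that $t_0=0$. For $t\in\mathcal T$,

$$t\bar F(t)\le A(t)\le L'F(t)\le L'\ln(1/\bar F(t)).$$

Since $S>0$, we have $\bar F(t)\to1$ as $t\downarrow0$. Any sufficiently small $t\in\mathcal T$ therefore works.

Suppose that $t_0>0$. Then $t_0\in\mathcal T$ by right-continuity. For almost every $s<t_0$,

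$$A'(s)=1-F(s)\ge1-A(s)/L'.$$

Integrating gives $A(t_0)\ge L'(1-e^{-t_0/L'})$. Since $A(t_0)\le L'F(t_0)$, we obtain $\bar F(t_0)\le e^{-t_0/L'}$. If $\bar F(t_0)>0$, then $t_0$ works. Otherwise $\mathbb E[S]=A(t_0)\le L'$. ∎

**Upper bound.** Let $L>\ell$. By Proposition 2, $\mathbb E[X]\le J(X)<\infty$. If $\mathbb E[S]\le L$, the empty list has $w\le LJ(X)$. Otherwise, apply Theorem 2 with the profile $y^*$ and the cutoff of Lemma 1:

$$\inf_\tau w(\tau)\le L\,\mathbb E[X]+L\big(J(X)-\mathbb E[X]\big)=LJ(X).$$

Let $L\downarrow\ell$. Proposition 1(i) and (ii) give $\lambda_{\rm aware}/\lambda_{\rm spec}\le\Pi(X)$.

**Lower bound.** Let $S=1$ with probability $p\in(0,1)$ and $S=M>1$ otherwise, and put $h=-\ln(1-p)$. Then $1\le\ell\le1/p$, so $\lambda_{\rm aware}\ge p/\mathbb E[X]$.

Given $a$ with $\sum_ia_i\le v$, the function $n(x)=h\,|\{i:a_i\ge x\}|$ is nonincreasing and has integral at most $hv$. On the event $MX>v$, every $a_i/X$ is below $M$, and so $\prod_i\bar F(a_i/X)=e^{-n(X)}$. Proposition 1(iii) therefore applies with

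$$\phi_M(v)=\big(b(hv)-\mathbb P(X\le v/M)\big)^+ .$$

Since $X>0$, monotone convergence and Proposition 2 give $\int_0^\infty\phi_M\to J(X)/h$ as $M\to\infty$. Hence

$$\liminf_{M\to\infty}\frac{\lambda_{\rm aware}}{\lambda_{\rm blind}}\ge\frac ph\,\Pi(X).$$

Finally, $p/h\to1$ as $p\downarrow0$. Since $\lambda_{\rm spec}\le\lambda_{\rm blind}$, the two bounds prove the theorem. ∎

## Proof of Corollary 1

If $X=a$, or if $X$ is uniform on $[0,a]$, then $\Psi(\theta)=\min\{\theta a,1\}$ and $J(X)=a$.

The price is invariant under scaling of $X$, so take the exponential distribution to have mean one. Then $m(\theta)=(\ln(1/\theta))^+$. We get $\Psi(\theta)=\theta(1+\ln(1/\theta))$ for $\theta\le1$ and $\Psi(\theta)=1$ otherwise. Thus $J(X)=(5+1)/2=3$.

For Pareto sizes, let $\theta_0=\gamma(\gamma+1)^{-1-1/\gamma}$. Then $m(\theta)=(\gamma/\theta)^{1/(\gamma+1)}$ for $\theta\le\theta_0$ and $m(\theta)=0$ otherwise. Hence $\Psi(\theta)=\min\{(\theta/\theta_0)^{\gamma/(\gamma+1)},1\}$, and

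$$J(X)=\frac1{2\theta_0}\Big(\frac{\gamma+1}{\gamma-1}+1\Big)=\frac{\mathbb E[X]}{\theta_0}.$$

The upper bounds follow from Proposition 2. The profile $y(u)=e^{u/2}$ has $c_y(x)=4x$. The profile $y(u)=\sigma u^+$ has $c_y(x)=\sigma+x+x^2/(2\sigma)$, and we take $\sigma^2=\mathbb E[X^2]/2$ when this is finite.

If $X$ has a nonincreasing density $g$, then $m(\theta)$ is the length of $\{g\ge\theta\}$, so $\mathbb E[X]=\frac12\int_0^\infty m^2$. Since $\Psi(\theta)\ge\theta m(\theta)$, identity (6) below gives $J(X)\ge\int_0^\infty m^2=2\,\mathbb E[X]$. ∎

## Proof of Proposition 2

The function $\Psi$ is concave, with $\Psi(0+)=0$ and $\Psi\le1$, and $m(\theta)$ is a supergradient at $\theta$. Thus $m$ is nonincreasing and $\Psi(\theta)=\int_0^\theta m$. It follows that $y^*$ is a profile: writing $\theta=e^{-u}$,

$$\Lambda^*(u)=\int_{-\infty}^uy^*(s)\,ds=\int_\theta^\infty\frac{m(\sigma)}{\sigma}\,d\sigma\le\frac1\theta .$$

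Since $\Psi(\theta)^2/2=\int_0^\theta m\Psi$, Tonelli's theorem gives

$$J(X)=\int_0^\infty\frac{m(\theta)\Psi(\theta)}{\theta}\,d\theta=\int_{\mathbb R}y^*(u)\,\Psi(e^{-u})\,du.\tag{6}$$

We prove three inequalities.

**Step 1: $J(X)\le\int b$.** Fix $u$ and let $\theta=e^{-u}$. Let $n\ge0$ be nonincreasing with $\int n\le\Lambda^*(u)$. For $s>0$, let $x_s$ be the length of $\{n>s\}$. Then $\int n=\int_0^\infty x_s\,ds$, and $X>x_s$ implies $n(X)\le s$. Hence

$$
\begin{aligned}
\mathbb E\big[e^{-n(X)}\big]+\theta\int n&\ge\int_0^\infty e^{-s}\big(\bar G(x_s)+\theta e^sx_s\big)\,ds\\
&\ge\int_0^\infty e^{-s}\Psi(\theta e^s)\,ds=\theta\int_\theta^\infty\frac{\Psi(\sigma)}{\sigma^2}\,d\sigma=\Psi(\theta)+\theta\Lambda^*(u),
\end{aligned}
$$

where the last equality is an integration by parts. So $b(\Lambda^*(u))\ge\Psi(e^{-u})$. Multiply by $y^*(u)$, integrate over $u$, and substitute $v=\Lambda^*(u)$. By (6), this gives the claim.

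**Step 2: $\int b\le\mathbb E[c_y(X)]$ for every profile.** We may assume that the right-hand side is finite. Then $y$ is not identically zero, so the range of $\Lambda$ contains $(0,\infty)$. The function $n(x)=(u-z(x))^+$ is nonincreasing and has integral $\Lambda(u)$. Moreover, $\mathbb E[e^{-n(X)}]=\mathbb P(z(X)+U>u)$. Therefore

$$\int_0^\infty b(v)\,dv=\int_{\mathbb R}b(\Lambda(u))\,y(u)\,du\le\int_{\mathbb R}y(u)\,\mathbb P(z(X)+U>u)\,du=\mathbb E[c_y(X)].$$

**Step 3: $\mathbb E[c_{y^*}(X)]\le J(X)$.** Let $z$ correspond to $y^*$, and again put $\theta=e^{-u}$. If $z(X)>u-s$, then $X>y^*(u-s)$. Since $\bar G(m(\sigma))=\Psi(\sigma)-\sigma m(\sigma)$,

$$\mathbb P(z(X)+U>u)\le\int_0^\infty e^{-s}\,\bar G(m(\theta e^s))\,ds=\theta\int_\theta^\infty\frac{\Psi(\sigma)-\sigma m(\sigma)}{\sigma^2}\,d\sigma=\Psi(\theta).$$

Letting $u\to\infty$ shows that $z(X)<\infty$ almost surely. Multiplying by $y^*(u)$ and integrating gives the claim, by (6).

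The three steps prove the equalities. The minimum is finite because $y(u)=e^{u/2}$ has $c_y(x)=4x$. ∎

## Proof of Theorem 2

Let $\xi$ be uniform on $[0,1]$. Write $u_k=(k+\xi)h$, $p=1-q$ and $\beta=\mathbb E[S;S\le t]$. A zero timeout costs nothing and never succeeds, so we may leave the zero entries in the list.

Fix a size $x$ with $c_y(x)<\infty$. Let $z=z(x)$, and let $k_0$ be the least integer with $u_{k_0}>z$. Every attempt $k$ costs at most $\tau_k$. For $k\ge k_0$ we have $\tau_k\ge tx$, so attempt $k$ succeeds whenever its slowdown is at most $t$. If launched, it therefore fails with probability at most $q$ and costs at most $\beta x+q\tau_k$ on average.

**Main term.** If $k_0\ge-n$, the expected cost of the timed attempts, given $x$ and $\xi$, is at most

$$B(x,\xi)=\sum_{k<k_0}\tau_k+\sum_{k\ge k_0}q^{k-k_0}(\beta x+q\tau_k).$$

For measurable $f\ge0$, we have $\mathbb E\sum_kf(u_k)=h^{-1}\int_{\mathbb R}f$. Also, if $u_k=z+s$ with $s>0$, then $k-k_0+1=\lceil s/h\rceil$. Hence

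$$\mathbb E[B(x,\xi)]=\frac th\Lambda(z)+\frac{\beta x}p+\frac th\int_0^\infty q^{\lceil s/h\rceil}\,y(z+s)\,ds .$$

Now $h^{-1}\int_0^\infty q^{\lceil s/h\rceil}ds=q/p$ and $\beta+tq=A(t)$, so

$$\mathbb E[B(x,\xi)]=\frac{A(t)}{F(t)}\,x+\frac th\Big(\Lambda(z)+\int_0^\infty q^{\lceil s/h\rceil}\big(y(z+s)-x\big)\,ds\Big).$$

Since $y(z+s)\ge x$ and $q^{\lceil s/h\rceil}\le e^{-s}$, equation (3) gives

$$\mathbb E[B(x,\xi)]\le\frac{A(t)}{F(t)}\,x+\frac th\big(c_y(x)-x\big).$$

Averaging over $x$ yields the right-hand side of (5).

**Truncation.** If $k_0<-n$, every timed attempt fails with probability at most $q$. Their total expected cost is then at most $\varepsilon_n=\sum_{j\ge0}q^j\tau_{j-n}$. Since $c_y(x)$ is finite for some $x$,

$$\mathbb E[\varepsilon_0]\le\frac t{qh}\int_0^\infty e^{-u}y(u)\,du<\infty.$$

Each $\tau_{j-n}$ decreases to zero as $n\to\infty$, so $\mathbb E[\varepsilon_n]\to0$ by dominated convergence.

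The final, untimed copy is launched with probability at most $q^{\nu_n}$, where $\nu_n=|\{k:|k|\le n,\ k\ge k_0\}|$ tends to infinity. Its expected cost is at most $\mathbb E[S]\,\mathbb E[Xq^{\nu_n}]$, which also tends to zero. This proves (5). ∎

## Proof of Theorem 3

Let $D(s)=A(s)-F(s)\,\mathbb E[S]$. For Pareto slowdowns,

$$D(s)=s\quad(s\le1),\qquad D(s)=\frac{(\alpha-s)\,s^{-\alpha}}{\alpha-1}\quad(s\ge1).$$

Thus $D$ is positive on $(0,\alpha)$ and negative on $(\alpha,\infty)$. Put $I=\int_0^\infty s^{\gamma-2}D(s)\,ds$ and $d=\alpha-\gamma$. If $d\le0$, then $I=-\infty$. Otherwise,

$$I=\frac1\gamma+\frac1{\alpha-1}\Big(\frac\alpha{d+1}-\frac1d\Big)=\frac{\alpha(\alpha d-1)}{\gamma(\alpha-1)\,d\,(d+1)} .$$

In all cases, $I<0$ if and only if $\alpha(\alpha-\gamma)<1$.

By (1), appending a timeout $\sigma$ to a list $(\tau_1,\dots,\tau_r)$ changes the expected work by

$$\mathbb E\Big[X\,D(\sigma/X)\prod_{j\le r}\bar F(\tau_j/X)\Big]=\gamma\,\sigma^{1-\gamma}\int_0^\infty s^{\gamma-2}D(s)\,\omega(s)\,ds,\tag{7}$$

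where $\omega(s)=\mathbb I_{\{s\le\sigma\}}\prod_{j\le r}\bar F(\tau_js/\sigma)$.

If $I<0$, take $r=0$. Then (7) is negative for all sufficiently large $\sigma$.

If $I\ge0$, note that $\omega$ is nonnegative and nonincreasing, so $D(s)\,\omega(s)\ge D(s)\,\omega(\alpha)$ for all $s$. The integral in (7) is then at least $\omega(\alpha)I\ge0$. Appending a timeout never reduces the work, and induction on $r$ gives $w(\tau)\ge\mathbb E[S]\,\mathbb E[X]$ for every list. ∎
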